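# A Trichotomy for PAC Learning with Universal Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing that nationality determines language makes languages easy to predict. A small change in the wording can make such knowledge useless, and so far each wording has needed its own analysis. This paper classifies a whole logic of prior knowledge: all sentences that are universal over individuals and arbitrary first-order over attribute values, possibly with hidden attributes. Suppose there are $2^n$ individuals and $c$ values. The dimension of the space of consistent functions is then at most $n\,c^{O(\log c)}$, or exponential in $c$, or at least $2^n$, and an algorithm decides which. The first bound is attained. In the first case the target always has Boolean formulas of size $c^{O(\log c)}$, so every useful semantic bias in this logic implies a syntactic one. When attributes have separate ranges and none is hidden, as in the classical first-order determinations, the first bound becomes polynomial. One algorithm then learns under every feasible theory in polynomial time, without reading the theory.

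**Keywords:** Determinations, PAC Learning, Semantic Bias, Shattering, Formula Size.

## 1 Introduction

A learner can be helped in two ways before it sees any examples. It can be told the form of the answer, for instance that it is a $k$-CNF formula [Valiant, 1984]. It can also be told something true about the world, for instance that people who share a nationality speak the same languages. The first is a *syntactic* bias and the second a *semantic* bias. Statements like the one about nationality are called *determinations* [Russell, 1986; Davies and Russell, 1987].

Mahadevan and Tadepalli [1994] proposed to measure a semantic bias by the number of functions consistent with it. They analyzed seven forms of determination. Forms that look alike turned out to differ exponentially, and every form they found feasible also had a polynomial-time learning algorithm. Russell [1988] and Tadepalli and Russell [1998] studied trees of determinations whose intermediate attributes are hidden.

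These results leave open the general question behind them. *Given a piece of knowledge, can one tell whether it makes learning feasible, and if it does, can one use it efficiently?* We answer this question for all sentences of the form "for any $k$ individuals, $\psi$," where $\psi$ is any first-order statement about their attribute values. There are three main findings.

1. There is a single obstacle to learning: a model with $2k$ individuals that we call a *witness*. Its existence is decidable. With a witness, exponentially many examples are needed. Without one, quasi-polynomially many suffice, and this is best possible (Theorems 1 and 3).
2. Without a witness, the target has a small Boolean formula. Conversely, one fixed sentence without a witness admits all small formulas (Theorems 2 and 5).
3. For sentences with the vocabulary of determinations, polynomial sample size, polynomial time and the absence of a witness are equivalent (Theorem 4).

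To our knowledge, no classification of this kind was known. Earlier learnability dichotomies classify syntactic biases, such as the basis from which formulas are built [Dalmau, 1999; ten Cate, 2026]. In [Grohe and Ritzert, 2017] a logical formula defines the hypothesis, whereas here it only constrains it. Ekin *et al.* [2000] study which classes of Boolean functions can be defined by universal equations. The closest combinatorial result is due to Füredi and Sali [2012]. It implies that the largest family of strings avoiding finitely many submatrices has polynomial or exponential size. Our sentences can require patterns as well as forbid them, and Theorem 3 shows that the polynomial bound then fails.

We borrow three ideas. Counting shattered sets as a potential comes from the work of Alon *et al.* [2021] on partial concept classes. The correspondence between formulas and two-party protocols is due to Karchmer and Wigderson [1990]. The example in Theorem 3 is built on a set system of Pabbaraju [2026].

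Section 2 gives the intuition and Section 3 the model. Section 4 proves the classification, Section 5 discusses its meaning and its limits, and Section 6 concludes. Three constructions are deferred to the appendix.

## 2 Informal Overview of the Approach

Call a small crowd *generic* if the sets of nationalities of its members form a full Venn diagram. Suppose the knowledge allows a generic crowd to split into two groups that speak different languages. Among exponentially many random sets, every small crowd is generic. Each individual can therefore join either group, independently of the others, and learning requires exponentially many examples.

For instance, the members of a generic crowd share a nationality, but no two have the same set of nationalities. Thus "a shared nationality implies the same languages" forbids the split, while "the same nationalities imply the same languages" allows it.

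The hard part is to show that nothing else can go wrong. For one attribute, the lemma of Sauer [1972] and Shelah [1972] finds a generic crowd in any large family of sets. We need the *same* crowd to be generic for all attributes together, including hidden attributes that may depend on the target function. We also cannot ignore any value, since the knowledge may require some pattern to occur.

We therefore take the positive and the negative individuals and cut both groups into pieces. If a pair of pieces is not generic, we can cut it so that a potential falls by a constant factor. If it is generic and both pieces are large, an observed feature must tell some of their members apart, since otherwise we have found a witness. The record of the cuts is a small formula for the target.

## 3 The Learning Model

### 3.1 Preliminaries

**Definition 1.** A **vocabulary** consists of finitely many *ranges* and *attributes*. An attribute is a predicate $R(x,y)$, where $x$ is an individual and $y$ is a value from a specified range. Each attribute is declared *observed*, *target* or *hidden*. A **population** consists of a finite nonempty set $I$ of individuals, disjoint finite sets of values for the ranges, and an interpretation of the attributes.

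**Definition 2.** A **theory** is a sentence $\varphi=\forall x_1\cdots\forall x_k\,\psi$, where the $x_i$ range over individuals. The formula $\psi$ is first-order and is built from the attributes and equality. Its quantifiers range over values and are nested at most $t$ deep. We take $k,t\ge1$. A population satisfying $\varphi$ is a **model**. A theory is **plain** if no attribute is hidden and each range belongs to exactly one attribute.

A finite conjunction of theories is equivalent to a theory. A theory can say that an attribute is single-valued, or that a range has just one value, so ordinary features are special cases. The determinations $\succ$, $\succ_\forall$, $\succ_\exists$, $\succ_\subseteq$ and, for fixed $p$, $\succ_E^p$ are plain theories. A fixed tree of determinations is a theory with hidden attributes. The weak axiom of revealed preference, from the setting of [Kalai, 2003], is a theory in which the observed menu and the target choice share a range.

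**Definition 3.** Fix $I\subseteq\{0,1\}^n$, the ranges, and the observed attributes. The **function space** consistent with $\varphi$ consists of the assignments of target attributes to $I$ that give a model for some choice of the hidden attributes. The **dimension** $Dim_\varphi(n,c)$ is the maximum of $\log_2|F|$ over all nonempty such spaces $F$ with at most $c$ values in total. It is $0$ if there are none.

This is the worst-case measure of [Mahadevan and Tadepalli, 1994], except that our $c$ counts the values of all ranges. Throughout, $n\ge1$ and $c\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varphi$.

### 3.2 PAC Learning

An example is an individual, drawn from an arbitrary distribution on $I$, together with its observed and target attributes. A hypothesis predicts the target attributes of an individual from its name and its observed attributes. With probability at least $1-\delta$, the learner must output a hypothesis with error at most $\epsilon$. We use two standard facts.

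**Fact 1** [Blumer *et al.*, 1987]. *If a learner always outputs a hypothesis consistent with its examples, chosen from a fixed set of at most $2^b$ hypotheses, then $\frac1\epsilon(b\ln2+\ln\frac1\delta)$ examples suffice.*

**Fact 2.** *Suppose each of $m$ individuals has two possible targets, and all $2^m$ combinations occur in the function space. Then more than $m/2$ examples are needed for $\epsilon=\delta=1/10$.*

For Fact 2, take the uniform distribution and a random combination. After at most $m/2$ examples, the expected error is at least $1/4$.

## 4 Learnability Results

### 4.1 Witnesses

We view a population as a table with a row for each individual and a *column* for each value. The entry $x[j]$ is a *letter*. It records the range of $j$ and the truth value of $R(x,j)$ for every attribute $R$ on that range. Let $\sigma$ be the number of possible letters. For a letter $a$, let $obs(a)$ consist of its range and its observed bits, and let $tar(a)$ consist of its target bits. For a set $X$ of individuals, write $X[j]=\{x[j]:x\in X\}$.

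The *pattern* of a list of individuals at a column is the list of their letters there. The *census* of the list records, for each pattern, the minimum of $t$ and the number of columns at which the pattern occurs.

**Lemma 1.** *(a) A population is a model if and only if each of its subpopulations with at most $k$ individuals and all the columns is a model. In particular, deleting individuals preserves being a model. (b) If two populations can be listed, without repetition, so as to have the same census, then both are models or neither is.*

**Proof:** Part (a) is immediate from the form of $\varphi$. For (b), assign corresponding individuals to $x_1,\dots,x_k$. Then $\psi$ becomes a sentence of quantifier depth at most $t$ about a set with unary predicates. By the Ehrenfeucht–Fraïssé game, its truth depends only on the number of elements of each type, counted up to $t$ [Libkin, 2004]. •

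A **kind** is a pair $(A,B)$ of nonempty sets of letters from one range. It is *fixed* if $|A|=|B|=1$, and *free* otherwise.

**Definition 4.** A **witness** for $\varphi$ is a model with $2k$ distinct individuals $x_1,\dots,x_k,w_1,\dots,w_k$, together with a kind $(A_j,B_j)$ for each column $j$, such that:

- **(W1)** the pattern at column $j$ lies in $A_j^k\times B_j^k$;
- **(W2)** if $(A_j,B_j)$ is free, every pattern in $A_j^k\times B_j^k$ occurs at $t$ or more columns;
- **(W3)** $obs(A_j)=obs(B_j)$ for every $j$;
- **(W4)** for some $j$ there are $a\in A_j$ and $b\in B_j$ with $obs(a)=obs(b)$ and $tar(a)\ne tar(b)$.

The witness is **rigid** if all its kinds are fixed.

We can now state the main result.

**Theorem 1.** *For every theory $\varphi$, exactly one of the following cases holds. The bounds are valid for all $n$ and all sufficiently large $c$.*

1. *$\varphi$ has no witness, and $Dim_\varphi(n,c)\le n\,c^{O(\log c)}$.*
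2. *$\varphi$ has a witness but no rigid one, and $\min(2^n,2^{\Omega(c)})\le Dim_\varphi(n,c)\le n\,2^{O(c)}$.*
3. *$\varphi$ has a rigid witness, and $2^n\le Dim_\varphi(n,c)\le O(c\,2^n)$.*

*Up to a factor of two, the lower bounds also apply to the number of examples needed by any learner. There is an algorithm that, given $\varphi$, decides which case holds.*

The proof occupies the next two subsections.

### 4.2 Results on Theories with a Witness

**Lemma 2.** *Suppose $\varphi$ has a witness. For every $m\ge2$ there are rows $u_1,v_1,\dots,u_m,v_m$ on $O(\log m)$ columns with the following properties. The rows $u_i$ and $v_i$ have the same observed part and different target parts. Any $m$ individuals, of which the $i$-th has row $u_i$ or $v_i$, form a model. If the witness is rigid, $O(1)$ columns suffice.*

**Proof:** We may assume $m\ge2k$. We use three sorts of columns.

- For each column of the witness with a fixed kind $(\{a\},\{b\})$, take one column in which every $u_i$ has $a$ and every $v_i$ has $b$.
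- If the column in (W4) has a free kind, take one more such column, using the letters $a,b$ of (W4).
- For each free kind $(A,B)$ of the witness, take $ts$ random columns, with $s$ chosen below. Independently for each such column and each $i$, choose the letters of $(u_i,v_i)$ uniformly from $\{(a,b)\in A\times B: obs(a)=obs(b)\}$.

Then $u_i$ and $v_i$ have the same observed part and different target parts.

Take $2k$ distinct indices. List the rows $u_i$ for the first $k$ of them, followed by the rows $v_i$ for the other $k$. By (W3), a random column of kind $(A,B)$ shows any given pattern of $A^k\times B^k$ with probability at least $\sigma^{-4k}$. Dividing these columns into $t$ groups of $s$, we see that the pattern occurs fewer than $t$ times with probability at most $t(1-\sigma^{-4k})^s$. There are at most $m^{2k}$ lists and $O(1)$ kinds and patterns. So for some $s=O(\log m)$ there is an outcome in which every such pattern occurs at least $t$ times for every list. Fix this outcome.

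Every list now has the census of the witness. A pattern belonging to a free kind of the witness occurs at least $t$ times in both. Any other pattern occurs only in the columns of the first sort, which were copied from the witness. By Lemma 1(b), every list is a model.

Finally, choose $u_i$ or $v_i$ for each $i$. Any $k$ or fewer of the chosen rows extend to a list by using further indices. Lemma 1(a) completes the proof. •

### 4.3 Results on Theories without a Witness

Put $d=t\sigma^{2k}$.

**Definition 5.** A **frame** is a set $J$ of columns with a free kind $(A'_j,B'_j)$ attached to each, no kind being used more than $d$ times. A pair $(X,Y)$ of nonempty sets of individuals **shatters** the frame if every element of $\prod_{j\in J}A'_j$ is the restriction of a row of $X$, and every element of $\prod_{j\in J}B'_j$ is the restriction of a row of $Y$.

**Lemma 3.** *Let $X$ and $Y$ be sets of individuals in a model. Give each column a kind $(A_j,B_j)$ such that $X[j]\subseteq A_j$, $Y[j]\subseteq B_j$, and (W3) and (W4) hold. Suppose $(X,Y)$ shatters a frame that uses each free kind among these $d$ times. Suppose also that either*

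*(i) $X$ and $Y$ are disjoint and have at least $k$ members each, or*

*(ii) $|A_j|\ge2$ and $|B_j|\ge2$ for some $j$.*

*Then $\varphi$ has a witness.*

**Proof:** For each free kind $(A,B)$ among the $(A_j,B_j)$, write patterns from $A^k\times B^k$ on its $d$ frame columns, using each pattern at least $t$ times. Shattering gives $x_1,\dots,x_k\in X$ and $w_1,\dots,w_k\in Y$ that show these patterns. Thus (W1)–(W4) hold.

It remains to make the individuals distinct. In case (ii), any two of the $2k$ positions differ in some written pattern. In case (i), if some $A_j$ has two letters, the $x_i$ are distinct for the same reason. Otherwise all members of $X$ have the same row, and we may use any $k$ of them. The same applies to $Y$. By Lemma 1(a), the $2k$ individuals form a model. •

A kind $(A,B)$ is *present at column $j$* in $(X,Y)$ if $A\subseteq X[j]$ and $B\subseteq Y[j]$. It is *present* if it is present at some column. Call $(X,Y)$ **generic** if it shatters a frame that uses every present free kind $d$ times.

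The *profile* of a frame records how often each kind is used. Let $N_\rho(X,Y)$ be the number of shattered frames with profile $\rho$, and let $\kappa(X,Y)$ be the number of present free kinds. Define the potential

$$\Phi(X,Y)=2^{\kappa(X,Y)}\prod_\rho\bigl(1+N_\rho(X,Y)\bigr).$$

There are $O(1)$ profiles and a frame has $O(1)$ columns, so $1\le\Phi\le c^{O(1)}$. No factor increases when $X$ or $Y$ shrinks. The next lemma is the main step.

**Lemma 4.** *If $X$ and $Y$ are disjoint and nonempty and $(X,Y)$ is not generic, then each of $X$ and $Y$ can be partitioned into at most $c+1$ nonempty parts so that*

$$\Phi(X',Y')\le\Bigl(1-\frac1{4\sigma}\Bigr)\Phi(X,Y)$$

*for every part $X'$ of $X$ and every part $Y'$ of $Y$. The partitions can be found in polynomial time.*

**Proof:** Take a shattered frame with as many columns as possible, and let $\rho$ be its profile. The empty frame is shattered, so one exists. Since the pair is not generic, some present free kind $(A,B)$ is used fewer than $d$ times in $\rho$.

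Fix a column $j$ at which $(A,B)$ is present. Let $X^a$ be the members of $X$ with letter $a$ at $j$, and define $Y^b$ similarly. Consider the at most $2\sigma$ pairs

$$(X^a,Y)\quad(a\in A),\qquad (X,Y^b)\quad(b\in B).$$

We claim that no frame with profile $\rho$ is shattered by all of them. Suppose first that the frame contains $j$. The kind attached to $j$ is free, so it asks for two letters on the first side or on the second. Neither $X^a$ nor $Y^b$ has two letters at $j$, so one of the pairs fails. Suppose next that the frame does not contain $j$ and all the pairs shatter it. Attaching $(A,B)$ to $j$ then gives a larger frame shattered by $(X,Y)$, which is impossible. This proves the claim.

Hence one of these pairs shatters at most $(1-\frac1{2\sigma})N_\rho(X,Y)$ frames with profile $\rho$. Let column $j$ *mark* the members of the corresponding set $X^a$ or $Y^b$. Do this for every column at which $(A,B)$ is present. Partition each of $X$ and $Y$ according to the first column that marks an individual, with one more part for the unmarked individuals. Discard empty parts.

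If $X'$ or $Y'$ is a marked part, then $N_\rho(X',Y')\le(1-\frac1{2\sigma})N_\rho(X,Y)$. Since $N_\rho(X,Y)\ge1$, the factor $1+N_\rho$ is multiplied by at most $1-\frac1{4\sigma}$. If both parts are unmarked, then $(A,B)$ is no longer present at any column, so the factor $2^\kappa$ is at least halved.

All frames can be enumerated in polynomial time. •

In what follows, a *formula* is a Boolean formula about an individual $x$. Its leaves are constants, observed bits $R(x,j)$, and tests of whether $x$ has a given name. A formula *separates* $X$ from $Y$ if it is false on $X$ and true on $Y$.

**Theorem 2.** *Suppose $\varphi$ has no witness. In every model with at most $c$ values, every target bit is computed by a formula of size $c^{O(\log c)}$. If there are no hidden attributes, or if the training examples display them, the target can be learned in time $c^{O(\log c)}\cdot\mathrm{poly}(n,\frac1\epsilon,\log\frac1\delta)$.*

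**Proof:** Fix a target bit. Let $X$ and $Y$ be the sets of individuals on which it is false and true, respectively. We call Separate (Figure 1).

```
Function Separate (input: X, Y)
1  If |X| < k Then Output "x is not in X"
2  If |Y| < k Then Output "x is in Y"
3  If some test T of the form obs(x[j]) = o is passed by a member
   of one of X, Y and by no member of the other, Then
       If it is passed in Y
           Then Output T or Separate(X, members of Y failing T)
           Else Output (not T) and Separate(members of X failing T, Y)
4  Partition X and Y as in Lemma 4
5  Output the OR over parts Y' of the AND over parts X' of Separate(X', Y')
End Separate
```
*Figure 1: Building a formula from a theory with no witness*

Suppose line 4 is reached, and give column $j$ the kind $(X[j],Y[j])$. Condition (W3) holds because line 3 did not apply. Condition (W4) then holds at the column of the target bit. If $(X,Y)$ were generic, Lemma 3(i) would give a witness. So the pair is not generic, and Lemma 4 applies.

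The output separates $X$ from $Y$, by induction. In line 5, a member of $Y'$ satisfies the conjunction belonging to $Y'$, and a member of $X'$ falsifies a term of every conjunction.

Each use of line 3 leaves a test that no remaining individual passes, so line 3 is used at most $c\sigma$ times in succession. Each use of line 5 makes at most $(c+1)^2$ calls. Since $1\le\Phi\le c^{O(1)}$, line 5 is used $O(\log c)$ times along any chain of calls. The formula therefore has size $c^{O(\log c)}$.

There are $O(c)$ target bits, and a leaf is described by $O(n+\log c)$ bits. So the whole target is described by $n\,c^{O(\log c)}$ bits.

To learn, run Separate on the individuals of the sample, which form a model by Lemma 1(a), and apply Fact 1. The resulting formulas do not mention hidden attributes. •

**Proof of Theorem 1:** Case 1 follows from the description length just obtained. The lower bounds follow from Lemma 2 and Fact 2. The upper bound in case 3 counts all functions.

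For the upper bound in case 2, call a row of a model *common* if at least $k$ individuals have it. Two common rows with the same observed part and different target parts would give a rigid witness. The target is therefore described by a table from observed rows to target rows, together with a list of fewer than $k\sigma^c$ individuals and their targets. This takes $n\,2^{O(c)}$ bits.

For decidability, take a witness. For each combination of a kind and a pattern, keep $t$ of the columns having that combination, or all of them if there are fewer. This preserves the census, conditions (W1)–(W4), and rigidity. It is therefore enough to search the populations with $2k$ individuals and at most $4^\sigma d$ columns. •

The quasi-polynomial bound cannot be improved.

**Theorem 3.** *There is a theory with no hidden attributes and no witness for which $Dim_\varphi(n,c)\ge\min(2^n,c^{\Omega(\log c)})$ for all large $c$.*

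**Proof:** See Appendix 7.1. •

### 4.4 Results on Plain Theories

The theory of Theorem 3 has two observed attributes on one range. We now show that plain theories have no such intermediate behavior.

Let $\varphi$ be plain, with $r$ attributes. Each column now holds one bit. For a nonempty set $L$ of attributes, an *$L$-set* consists of $d$ columns from each attribute in $L$. A set of individuals *shatters* a set of columns if its rows show every assignment of bits to them. It is *$L$-diverse* if any two of its members differ on every attribute in $L$. Put $M=(2c^{rd})^{rd}$.

We need a form of the Sauer–Shelah lemma that handles all attributes simultaneously.

**Lemma 5.** *Every $L$-diverse set with more than $M$ members shatters an $L$-set.*

**Proof:** Let $R_1,R_2,\dots$ list each attribute of $L$ exactly $d$ times, and put $M_i=(2c^{rd})^i$. We show by induction on $i\le d|L|$ that every $L$-diverse set $G$ with $|G|>M_i$ shatters distinct columns $j_1,\dots,j_i$ belonging to $R_1,\dots,R_i$, respectively. The case $i=0$ is trivial.

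Let $i<d|L|$ and $|G|>M_{i+1}$. Consider the binary tree of prefixes of bit vectors on the columns of $R_{i+1}$. Call a node *heavy* if more than $M_i$ members of $G$ extend it. The root is heavy. No leaf is heavy, since $G$ is diverse.

Let $h$ be the number of heavy nodes with no heavy child. There are at most $ch$ heavy nodes, and every member of $G$ extends a non-heavy child of a heavy node. Hence $|G|\le2chM_i$, which gives $h>c^{rd-1}\ge c^i$.

By induction, the members extending each of these $h$ nodes shatter some list $j_1,\dots,j_i$. Two of the nodes yield the same list. Neither is a prefix of the other, so they prescribe opposite bits at some column $j$ of $R_{i+1}$. This column is constant below each of the two nodes, so it is not in the list. Therefore $G$ shatters $j_1,\dots,j_i,j$. •

An *$L$-slice* is the set of individuals having one given bit vector on one attribute of $L$. Suppose $Z$ shatters no $L$-set. A maximal $L$-diverse subset of $Z$ has at most $M$ members, and each member of $Z$ agrees with one of them on some attribute of $L$. Such a subset can be found greedily. Thus:

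$$\text{a set that shatters no }L\text{-set is covered by at most }rM\text{ easily found }L\text{-slices.}\tag{1}$$

**Lemma 6.** *If a plain theory has no witness, each of its models has at most $(rM)^r$ different target rows.*

**Proof:** We show by induction on $|L|$ that if the members of $X$ agree on all attributes outside $L$, then they have at most $(rM)^{|L|}$ target rows. This is clear if $L$ contains no target attribute.

Otherwise $X$ shatters no $L$-set. If it did, give the columns of $L$ the kind $(\{0,1\},\{0,1\})$ of their range, and give every other column the fixed kind $(X[j],X[j])$. Condition (W3) is clear, and (W4) holds at a target column of $L$. Lemma 3(ii), applied to $(X,X)$, would give a witness.

Now cover $X$ as in (1), and apply the induction hypothesis within each slice. •

**Theorem 4.** *For a plain theory $\varphi$, the following are equivalent.*

*(a) $\varphi$ has no witness.*

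*(b) $Dim_\varphi(n,c)\le n\,c^{O(1)}$.*

*(c) The target is learnable from $\mathrm{poly}(n,c,\frac1\epsilon,\log\frac1\delta)$ examples.*

*(d) The target is learnable in time $\mathrm{poly}(n,c,\frac1\epsilon,\log\frac1\delta)$.*

*The algorithm in (d) depends on $\varphi$ only through its vocabulary and the numbers $k$ and $t$.*

**Proof:** By Lemma 2 and Fact 2, a witness rules out (b), (c) and (d). So assume (a), and take any model. For two different target rows, let $X$ and $Y$ be the sets of individuals having them. Call SeparatePlain (Figure 2) with $L$ equal to the set of observed attributes.

```
Function SeparatePlain (input: X, Y, L)
   ;; All members of X and Y agree on the observed attributes outside L.
1  If |X| < k Then Output "x is not in X"
2  If |Y| < k Then Output "x is in Y"
3  CX := the AND of all clauses of at most rd literals, on the
         columns of L, that hold throughout X;  define CY likewise
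4  Z := the members of X and Y that satisfy both CX and CY
5  Cover Z by L-slices S1, ..., Ss as in (1); let Si fix the attribute Ri
6  For each i, fi := SeparatePlain(X ∩ Si, Y ∩ Si, L − {Ri})
7  Output "if x is in S1 then f1, ..., else if x is in Ss then fs, else CY"
End SeparatePlain
```
*Figure 2: A polynomial-time separator for plain theories*

If line 3 is reached, then $L$ is nonempty. Otherwise $k$ members of each of $X$ and $Y$ would form a rigid witness.

To justify line 5, suppose $Z$ shatters an $L$-set. Every assignment to that set then occurs in $X$, since otherwise the clause excluding it would be part of CX. Likewise every assignment occurs in $Y$. Give the columns of $L$ the kind $(\{0,1\},\{0,1\})$ of their range, and give every other column the fixed kind $(X[j],Y[j])$. Condition (W3) holds by the invariant in the figure, and (W4) holds because the two target rows differ. Lemma 3 gives a witness, a contradiction. Hence (1) applies, and $s\le rM$.

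An individual in some slice is classified correctly by induction. Any other individual lies outside $Z$. If it belongs to $Y$, it satisfies CY. If it belongs to $X$, it satisfies CX and therefore fails CY. So the output separates $X$ from $Y$. The recursion has depth at most $r$, so the output has size $c^{O(1)}$ and is found in polynomial time.

By Lemma 6 there are $c^{O(1)}$ pairs of target rows. Build a separator for each pair, and predict the row that wins all its comparisons, or a default if none does. This hypothesis is correct on the model and is described by $n\,c^{O(1)}$ bits. Applied to a whole population, it gives (b). Applied to a sample, it gives (d) and (c) by Fact 1. •

### 4.5 A Summary of Learnability Results

Table 1 applies the criterion to the first-order determinations and to two new ones. Here $P_x$ is the set of nationalities of $x$, and $Q_x$ is the set of its languages.

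| Knowledge | Case | Witness |
|---|---|---|
| $\succ$: a shared nationality implies equal languages | 1, polynomial | none |
| $\succ_E^p$: a language of $p$ compatriots is spoken by all their compatriots | 1, polynomial | none |
| $\succ_\forall$: $P_x=P_w\Rightarrow Q_x=Q_w$ | 2 | $P$ free, $Q$ fixed |
| $\succ_\subseteq$: $P_x\subseteq P_w\Rightarrow Q_x\subseteq Q_w$ | 2 | $P$ free, $Q$ fixed |
| $\succ_\exists$: a shared nationality implies a shared language | 3 | one common and one optional language |
| Everyone has at least five nationalities, and sharing five implies equal languages | 1, polynomial | none |
| $P_x=P_w\cup P_u\Rightarrow Q_x=Q_w\cup Q_u$ | 2 | $P$ free, $Q$ fixed |

*Table 1: The classification applied to determinations*

The first two rows include the axiom that everyone has a nationality. The earlier positive results assume this tacitly. Without it, stateless individuals form a rigid witness.

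All entries "none" have the same explanation. In a witness, (W3) makes each kind of $P$ either $(\{0,1\},\{0,1\})$ or constant on all $2k$ individuals. By (W2), all of them then share the required number of nationalities. By (W4) and (W2), some language is spoken by exactly one of the two groups. This contradicts the knowledge.

Russell's second-order determination $\succ_R$ is a product of theories, one for each language. A hidden attribute, equal for all individuals, lists the nationalities for which that language is official. Each factor has dimension at most $c$ and so falls in case 1. Partial determinations, and extended ones with growing $p$, lie outside our logic. Mahadevan and Tadepalli [1994] handle them by their closeness to total determinations.

## 5 Discussion

### 5.1 Syntactic and Semantic Biases

A theory need not say anything about how the target is computed. By Theorem 2, however, a theory that brings the dimension below exponential forces the target to have a small formula. Formulas are also the right class, in the following sense.

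**Theorem 5.** *There is a theory with no witness that has, for all $n$ and $s$, a function space with $2ns+1$ values containing every function on $\{0,1\}^n$ computed by an AND/OR formula with at most $s$ literal leaves. Every observed bit in this space is a literal.*

**Proof:** See Appendix 7.2. •

Mahadevan and Tadepalli ask which part of a learner's knowledge must be represented declaratively. For plain theories, if polynomial factors are ignored, the vocabulary and the two numbers $k$ and $t$ are enough. The theory guarantees that the algorithm succeeds, but the algorithm never consults it. The exponents are large, so an algorithm designed for one theory may be much faster.

### 5.2 Hidden Attributes

Hidden attributes do not affect the form of the classification, but they do affect running time. Kearns and Valiant [1994] give a polynomial-time reduction from inverting RSA to learning polynomial-size formulas. By Theorem 5, a learner that ran in quasi-polynomial time for every theory in case 1, without seeing the hidden attributes, would invert RSA in randomized quasi-polynomial time. By Theorem 2, this obstacle disappears when the teacher displays the hidden attributes during training.

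### 5.3 Limits of the Classification

Two natural enlargements of the logic destroy the theorem.

**Theorem 6.** *(a) If the values carry a linear order that $\psi$ may mention, there is a sentence with dimension $2^{\Theta(\sqrt c)}$ for $n\ge c$. (b) If quantifiers over individuals may occur anywhere, it is undecidable whether the dimension is at most $n\,c^{O(\log c)}$.*

**Proof:** See Appendix 7.3. •

We leave two questions open. First, we have not determined which non-plain theories in case 1 have polynomial dimension. Second, our measure is the worst case over populations. If every observed row is guaranteed to occur, some theories become stronger, and they would need a separate classification.

## 6 Conclusions

For knowledge that is universal over individuals, a finite test decides whether learning needs exponentially many examples. Knowledge that passes the test forces the target to have formulas of quasi-polynomial size. For plain theories it makes learning possible in polynomial time, by a single algorithm. The differences between the known first-order determinations all come down to whether a generic crowd may be split in two.

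## 7 Appendix

### 7.1 Proof of Theorem 3

Let $P_0$ and $P_1$ be observed attributes on a common range. Let the target be an unconstrained attribute on another range. Take $k=3$ and $t=2$, and require for all $x,w,u$:

(A) $x\ne w\Rightarrow\exists y\,[P_1(x,y)\wedge P_0(w,y)]$;

(B) $\neg\exists y,y'\,[P_1(x,y)\wedge P_1(x,y')\wedge P_1(w,y)\wedge P_0(w,y')\wedge P_0(u,y)\wedge P_1(u,y')]$.

*There is no witness.* In a witness, (A) gives a column where $x_1$ has a letter $a$ satisfying $P_1$ and $x_2$ has a letter $b$ satisfying $P_0$. If $a=b$, then (B) fails with $x=w=u$ and $y=y'$. Otherwise the kind of the column is free. By (W2), the individuals $x_1,x_2,x_3$ show both $(a,a,b)$ and $(a,b,a)$, and again (B) fails.

*A set system.* This step is due to Pabbaraju [2026], in the form given by Ambainis *et al.* [2026]. We include its proof. Write $[h]=\{1,\dots,h\}$, and call $S\subseteq[h]$ *large* if $|S|\ge h/2$. Choose independent uniformly random infinite sequences $\pi_1,\dots,\pi_h$ over $[h]$. Let $m_j(S)$ be the first position at which $\pi_j$ lies in $S$.

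For large $S$ we have $\mathbb E\,(3/2)^{m_j(S)}\le3$. Markov's inequality gives

$$\Pr\Bigl[\sum_j m_j(S)>5h\Bigr]\le3^h(2/3)^{5h}<2^{-h}.$$

We can therefore fix sequences for which the sum is at most $5h$ for every large $S$. For $e=(i,S)$ with $i\in[h]$ and $S$ large, define

$$U_e=\{i\}\times S,\qquad V_e=U_e\cup\{(j,\pi_i(s)):j\in[h],\ s\le m_j(S)\}.$$

Then $|V_e|\le6h$. Given $e=(i,S)$ and $e'=(i',S')$, assume by symmetry that $m_{i'}(S)\ge m_i(S')$. The cell $(i',\pi_i(m_i(S')))$ lies in both $V_e$ and $U_{e'}$. Hence

$$V_e\cap V_{e'}\ \text{ always meets }\ U_e\cup U_{e'}.\tag{2}$$

*A large model.* We use pairs of partial words as values, as in the lifting constructions of [Huang and Sudakov, 2012; Göös, 2015]. Consider words in $[16]^{[h]\times[h]}$. Each is within Hamming distance $h^2/2$ of at most $2^{h^2}16^{h^2/2}=8^{h^2}$ words. So we can greedily choose $2^{h^2}$ words at pairwise distance at least $h^2/2$. These are the individuals.

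The values are the triples $y=(e,\alpha,\beta)$, where $\alpha,\beta\in[16]^{V_e}$ differ at every cell of $U_e$. There are $2^{O(h)}$ of them. Let $P_1(x,y)$ hold if $x$ restricts to $\alpha$, and let $P_0(x,y)$ hold if $x$ restricts to $\beta$.

Two distinct individuals differ throughout some $\{i\}\times S$ with $S$ large. Their restrictions to $V_{(i,S)}$ give the value required by (A).

Suppose (B) fails for $y=(e,\alpha,\beta)$ and $y'=(e',\alpha',\beta')$. On $V_e\cap V_{e'}$, the individuals $x$, $w$ and $u$ show that $\alpha=\alpha'$, $\alpha=\beta'$ and $\beta=\alpha'$. So all four partial words agree there, contrary to (2).

Thus we have a model. Give the target range one value, take $h=\Theta(\log c)$ so that there are at most $c$ values, and keep $\min(2^n,2^{h^2})$ individuals. Every assignment of target bits is allowed, which proves the bound. •

### 7.2 Proof of Theorem 5

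Let an observed attribute $P$ and a hidden attribute $H$ share a range. Let the target $Q$ have its own range, and require that range to have exactly one value, so that we may write $Q(x)$. With $k=t=2$, require also:

> If $\neg Q(x)$ and $Q(w)$, then there is exactly one $y$ with $H(x,y)\wedge H(w,y)$, and this $y$ satisfies $\neg P(x,y)\wedge P(w,y)$.

Suppose there is a witness. The column of $Q$ is alone in its range, so its kind is fixed by (W2). By (W4), $x_1$ and $w_1$ differ on $Q$. Let $j$ be the unique column where both satisfy $H$. Its pattern occurs only once, so its kind is fixed. By (W3), $x_1$ and $w_1$ agree on $P$ at $j$, a contradiction.

Now let $I=\{0,1\}^n$. Let the values of $P$ be the pairs $(i,\lambda)$, where $i\le s$ and $\lambda$ is a literal. Let $P(x,(i,\lambda))$ hold if $\lambda$ is true of $x$. Given a formula, identify its $i$-th leaf, labeled $\lambda$, with the value $(i,\lambda)$.

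We define $H$ as in [Karchmer and Wigderson, 1990]. For an accepted $w$, descend from the root to all children of each AND gate and to one true child of each OR gate. For a rejected $x$, descend to all children of each OR gate and to one false child of each AND gate. Let $H$ hold at the leaves reached.

At any gate reached by both descents, exactly one child is reached by both. So the descents have exactly one leaf in common, and its literal is false of $x$ and true of $w$. •

### 7.3 Proof of Theorem 6

(a) Use one unconstrained target bit and two observed attributes on the ordered range. The first attribute is the same for all individuals, and cuts the range into intervals by marking their starting points. "Agreeing on an interval" refers to the second attribute, and is first-order expressible with the order. We require three things:

- Distinct individuals disagree on some interval.
- Individuals that agree on an interval agree on all earlier ones.
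- Among three individuals that agree on all intervals before a given one, two agree on that one.

Let $m_i$ be the number of different bit vectors on the $i$-th interval, and let $m_0=1$. Then $m_i\le2m_{i-1}$, and the last $m_i$ equals $|I|$. If $|I|\ge2^s$, there are at least $s$ intervals, and the last $s$ have lengths at least $1,2,\dots,s$. Hence $c\ge s(s+1)/2$.

Conversely, take $I=\{0,1\}^s$, and let the $i$-th interval hold the first $i$ bits of each individual. This is a model with $s(s+1)/2+1$ values. Since the target is unconstrained, the dimension is the largest possible $|I|$, which is $2^{\Theta(\sqrt c)}$.

(b) Let $\theta$ be a first-order sentence about a binary relation $E$ on a nonempty range. Replace $E(y,y')$ by $\exists x\,[P_0(x,y)\wedge P_1(x,y')]$, where $P_0$ and $P_1$ are observed. Add an unconstrained target bit.

If $\theta$ has no finite model, the dimension is $0$. If it has one, use one individual for each pair in $E$, and pad with individuals for which $P_0$ and $P_1$ are always false. The dimension is then $2^n$ for all large $n$ and $c$. By Trakhtenbrot's theorem, it is undecidable whether $\theta$ has a finite model [Libkin, 2004]. •
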